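# Sharp Limits on the Effect of Kernel Density Ratio Estimation in Misspecified Covariate Shift Adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

Two-step covariate shift adaptation estimates a density ratio and then minimizes a weighted empirical risk. For well-specified models and kernel classes with entropy exponent $\gamma\in(0,2)$, Yu, Zhou and Liu bound the cost of the KuLSIF ratio estimator by nearly $n^{-2/(2+\gamma)}$, short of the oracle rate $1/n$. We determine how far this rate can be improved when the labels are arbitrary, for Lipschitz parametric losses whose target risk grows quadratically.

The exact worst-case excess risk with optimally tuned KuLSIF has order $n^{-4/(4+\gamma)}$. One averaged pass of stochastic gradient descent gives signed weights that attain $1/n$, for every bounded kernel whose Hilbert space contains the ratio. This gain requires a *worse* ratio estimate. For $2/(2+\gamma)<a\le1$, every estimator that ignores labels and guarantees excess risk $O(n^{-a})$ has worst-case squared $L_2$ error $\Omega(n^{a\gamma/2-1})$, and this trade-off is attained. The lower bounds use the one-dimensional sigmoid class, with kernels and distributions that depend on $n$.

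## 1 Introduction

A predictor is often trained on one population and used on another. Under *covariate shift*, the two populations share the conditional law of the label but not the law of the input. The usual correction estimates the ratio $g_0$ of the input densities and uses it to weight the training loss.

Yu, Zhou and Liu (henceforth YZL) study how the error of the first step enters the second. For a well-specified square loss they bound its effect by $\epsilon_1^4$, where $\epsilon_1$ is the $L_4$ error of the ratio. Accuracy $n^{-1/4}$ therefore suffices for the oracle rate $1/n$. For Kernel unconstrained Least-Squares Importance Fitting (KuLSIF) they obtain every exponent below $2/(2+\gamma)$, and conclude that it misses the oracle rate. They give no lower bound.

Their question is most pressing under misspecification. If the model is well specified and the weights are bounded above and below, ratio error costs only a constant factor (Remark 1). We therefore keep their algorithm and kernel assumptions, allow arbitrary labels, and ask: *how small can the effect of ratio estimation be, and does a more accurate ratio make it smaller?*

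We give three answers, for Lipschitz parametric losses with quadratic growth.

1. **The oracle rate is attainable.** A one-pass estimator, whose weights may be negative, gives excess risk $O(d/n)$ in dimension $d$. It needs a bounded kernel whose space contains $g_0$, and no entropy condition (Theorem 1 and Corollary 1).
2. **Ratio accuracy and prediction accuracy conflict.** For estimators that ignore labels we find the exact worst-case trade-off (Theorem 2 and Corollary 2). When $1<\gamma<2$, guaranteeing $\epsilon_1=O(n^{-1/4})$ rules out the oracle rate.
3. **KuLSIF stops in between.** Its worst-case excess risk and its worst-case $\epsilon_1^4$ both have order $n^{-4/(4+\gamma)}$. The lower bound holds for all regularization parameters simultaneously (Theorems 3 and 4).

## 2 Preliminaries

We fix notation in Section 2.1, describe the problem in Section 2.2, and define the algorithms in Section 2.3.

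### 2.1 Notation

The source and target input laws are $P$ and $Q$, and $Pf=\int f\,dP$. The symbols $\|\cdot\|_p$ and $\langle\cdot,\cdot\rangle$ refer to the source distribution. For a random variable $\xi$, put $\|\xi\|_{(q)}=(\mathbb E|\xi|^q)^{1/q}$. Constants $C$ are absolute unless stated otherwise.

Throughout, $\mathcal K$ is a separable reproducing kernel Hilbert space with measurable kernel $k$ and $k(x,x)\le1$. Hence $\|g\|_\infty\le\|g\|_{\mathcal K}$. Write $k_x=k(x,\cdot)$, let $J:\mathcal K\to L_2(P)$ be the inclusion, and set
$$\Sigma=J^*J,\qquad \Sigma_\lambda=\Sigma+\lambda I,\qquad \mathcal N(\lambda)=\operatorname{tr}(\Sigma\Sigma_\lambda^{-1}).$$

### 2.2 Covariate Shift Adaptation

The joint laws $\mathcal D_s,\mathcal D_t$ of $z=(x,y)$ have marginals $P,Q$ and a common, arbitrary law of $y$ given $x$. Let $g_0=dQ/dP$. Hypotheses are indexed by $w\in W$ and have losses $\ell_w(z)$. With $w^\star$ a target risk minimizer, the excess risk is
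$$\mathcal E(w)=\mathbb E_{\mathcal D_t}[\ell_w-\ell_{w^\star}].$$

### 2.3 Two-Step Approaches

There are three independent samples of size $n$: source samples $S_{s1},S_{s2}$ and an unlabeled target sample $S_t$. The inputs of $S_{s1}$ and $S_t$ are $X_i$ and $X_i'$, with empirical measures $\hat P$ and $\hat Q$. The empirical measure of $S_{s2}$ is $P_n$.

> **Algorithm 1** (the meta algorithm of YZL). Compute $\hat g$ from $S_{s1}$ and $S_t$. Return a global minimizer $\hat w$ of $P_n[\hat g\,\ell_w]$ over $W$.

A ratio estimator is *label-blind* if it does not use the labels in $S_{s1}$. Both estimators studied by YZL are label-blind. KuLSIF is
$$\hat g_\lambda=\arg\min_{g\in\mathcal K}\ \tfrac12\hat Pg^2-\hat Qg+\tfrac\lambda2\|g\|_{\mathcal K}^2 .$$
We also use its online counterpart. Here $c_0\in(0,1)$ is an absolute constant fixed in Appendix B.

> **Algorithm 2** (one-pass estimator, parameter $q\in[2,n]$). Set $\alpha=c_0/q$ and $\theta_0=0$. For $i=1,\dots,n$ let
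> $$\theta_i=\theta_{i-1}+\alpha\big(k_{X_i'}-\theta_{i-1}(X_i)\,k_{X_i}\big).$$
> Return $\bar g=\frac1n\sum_{i=1}^n\theta_i$.

Like $\hat g_\lambda$, the function $\bar g$ may take negative values.

**Remark 1.** Suppose the loss is the square loss, $h^\star=\mathbb E[y|x]$ is in the hypothesis class, $\hat g\ge\eta$ and $g_0\le M$. These conditions hold in Corollaries 2 and 3 of YZL. The excess risk of $h$ is then
$$P[g_0(h-h^\star)^2]\le (M/\eta)\,P[\hat g(h-h^\star)^2],$$
and the last expectation is the excess $\hat g$-weighted risk. No additive ratio term is needed in that setting.

## 3 Main Results

We use one assumption on the learning problem and one on the ratio. The second is the kernel assumption in Lemma 4 of YZL.

**Assumption 1** (Lipschitz loss with quadratic growth). *The set $W\subset\mathbb R^d$ is compact. For some $\Lambda,\kappa>0$ and all $w,w',z$,*
$$|\ell_w(z)-\ell_{w'}(z)|\le\Lambda|w-w'|,\qquad \mathcal E(w)\ge\kappa|w-w^\star|^2 .$$

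**Assumption 2** (Kernel class). *We have $g_0\in\mathcal K$ and $\|g_0\|_{\mathcal K}\le R$. For some $\gamma\in(0,2)$, the unit ball of $\mathcal K$ has $L_2(P)$ bracketing entropy at most $At^{-\gamma}$ at every width $t\in(0,1]$.*

The first theorem shows that the weights $\bar g$ obey a Bernstein-type inequality, as bounded true weights do. The effective dimension $\mathcal N$ plays no role in parts (a) and (b).

**Theorem 1.** *Let $g_0\in L_2(P)$ and $2\le q\le n$, and put*
$$\rho=\inf_{g\in\mathcal K}\Big\{\|g\|_{\mathcal K}+\sqrt{n/q}\,\|g-g_0\|_2\Big\}.$$
*The output of Algorithm 2 satisfies the following.*

*(a) For every $f\in L_2(P)$,*
$$\|\langle\bar g-g_0,f\rangle\|_{(q)}\le C\rho\|f\|_2\sqrt{q/n}.$$

*(b) For every measurable $F(z)$ with $|F|\le1$,*
$$\big\|P_n[\bar gF]-\mathbb E_{\mathcal D_t}F\big\|_{(q)}\le C\rho\big(\|F\|_2\sqrt{q/n}+q/n\big).$$

*(c) Under Assumption 2,*
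$$\mathbb E\|\bar g-g_0\|_2^2\le C_{A,\gamma}R^2\,\frac{q+(n/q)^{\gamma/2}}{n}.$$

**Corollary 1.** *In the setting of Theorem 1, let Assumption 1 hold and let $q\ge\max\{2d,\log(1/\delta)\}$. With probability at least $1-\delta$, Algorithm 1 with weights $\bar g$ satisfies*
$$\mathcal E(\hat w)\le C\,\frac{\Lambda^2\rho^2}{\kappa}\cdot\frac qn .$$
*If $g_0\in\mathcal K$, then $\rho\le\|g_0\|_{\mathcal K}$, and the smallest admissible $q$ gives the oracle order $(d+\log(1/\delta))/n$.*

*Proofs.* See Appendix B. □

**Remark 2.** Part (b) applies to any bounded loss, including the 0–1 loss. For finite $W$, losses in $[0,1]$ and $q\ge\log(|W|/\delta)$, Markov's inequality and a union bound give $\mathcal E(\hat w)\le C\rho\sqrt{q/n}$ with probability at least $1-\delta$.

### 3.1 Oracle Rates Require Inaccurate Ratios

The lower bounds use the hypothesis class of YZL.

**Definition 1.** *Let $\mathcal M_\gamma$ be the set of instances (kernel, source law and target law) with $x\in[-\frac12,\frac12]$, $y\in\{0,1\}$, $W=[-1,1]$ and*
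$$\ell_w(z)=(\operatorname{sig}(wx)-y)^2,\qquad \operatorname{sig}(u)=1/(1+e^{-u}),$$
*such that $\frac14\le g_0\le2$ and Assumptions 1 and 2 hold with $\Lambda=1$, $\kappa=1/300$, $R=3$ and $A=A_\gamma$, the constant of Lemma 4.*

**Theorem 2.** *Let $\gamma\in(0,2)$ and $10^5/n\le\mu\le10^{-5}n^{-2/(2+\gamma)}$. Let $\hat g$ be any label-blind estimator, which may be randomized and may know $P$ and $k$. There is an instance in $\mathcal M_\gamma$ on which, with probability at least $4/5$,*
$$\mathcal E(\hat w)\ge\frac{\mu}{12}\qquad\text{or}\qquad\|\hat g-g_0\|_2^2\ge10^{-5}\,\frac{\mu^{-\gamma/2}}n .$$

*Proof.* See Appendix C. □

**Corollary 2.** *Let $2/(2+\gamma)<a\le1$. Suppose a label-blind estimator gives $\mathcal E(\hat w)\le Kn^{-a}$ with probability at least $2/3$ on every instance of $\mathcal M_\gamma$. For large $n$, on some instance,*
$$\|\hat g-g_0\|_2^2\ge c_K\,n^{a\gamma/2-1}$$
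*with probability at least $2/5$, where $c_K>0$. Under Assumptions 1 and 2, Algorithm 2 with $q\asymp n^{1-a}$ attains both orders at any fixed confidence level.*

*Proof.* Apply Theorem 2 with $\mu=\max\{13K,10^5\}n^{-a}$. For attainment use Corollary 1, Theorem 1(c) and Markov's inequality, noting that $n^{-a}\le n^{a\gamma/2-1}$. □

**Remark 3.** Theorem 2 also limits accurate label-blind estimators. Take $\mu$ to be a small multiple of the excess risk stated in each case below.

- If $\|\hat g-g_0\|_2^2=O(n^{-2/(2+\gamma)})$ with probability $2/3$ uniformly over $\mathcal M_\gamma$, the worst-case excess risk is $\Omega(n^{-2/(2+\gamma)})$. Estimators with this usual $L_2$ rate cannot beat the exponent of YZL.
- If $\gamma>1$ and $\|\hat g-g_0\|_4=O(n^{-1/4})$ in the same sense, the worst-case excess risk is $\Omega(n^{-1/\gamma})$. The accuracy that suffices for the oracle rate in well-specified models excludes it under misspecification.

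## 4 Effect of Density Ratio Estimation Error for KuLSIF

Regularizing less than YZL do improves both their ratio bound and the resulting rate.

**Theorem 3.** *Let Assumptions 1 and 2 hold, let $\delta\in(0,1)$, and take $\lambda=n^{-4/(4+\gamma)}$. There are $C',n_0$, depending only on $(\delta,\gamma,A,R,d,\Lambda,\kappa)$, such that for $n\ge n_0$, with probability at least $1-\delta$,*
$$\mathcal E(\hat w)+\|\hat g_\lambda-g_0\|_4^4\le C'n^{-4/(4+\gamma)}.$$

*Proof.* See Appendix D. □

No tuning rule does better, even one that knows the target risk.

**Theorem 4.** *For each $\gamma\in(0,2)$ there is a sequence of instances in $\mathcal M_\gamma$, one for each large $n$, with the following property. With probability tending to one, simultaneously for all $\lambda>0$, the function $\hat g_\lambda$ is positive and*
$$\mathcal E(\hat w)\ge\tfrac1{40}\,n^{-4/(4+\gamma)},\qquad\|\hat g_\lambda-g_0\|_4^4\ge\tfrac1{300}\,n^{-4/(4+\gamma)}.$$
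*The same holds if the second step reuses $S_{s1}$ in place of $S_{s2}$.*

*Proof.* See Appendix E. □

**Remark 4.** Since the weights are positive, truncating at zero or normalizing does not change $\hat w$. The obstruction is a pair of biases. Regularization contributes $\sqrt\lambda$, and inverting the empirical covariance contributes up to $n^{-1}\sqrt{\mathcal N(\lambda)/\lambda}$. In our example they have the same sign. Algorithm 2 avoids the second bias because its mean is exactly a spectral filter of the population covariance.

## 5 Related Work

### 5.1 Density Ratio Estimation

Kanamori et al. (2012) prove the $L_2$ rate for KuLSIF that YZL use. Nguyen et al. (2024) give Hilbert-norm and pointwise bounds for general spectral regularization, and Liu et al. (2026) treat unbounded ratios. Online kernel ratio estimation appears in de la Concha et al. (2024). Averaging with a constant step size is analyzed for regression by Bach and Moulines (2013) and Dieuleveut and Bach (2016). We claim no novelty for the recursion in Algorithm 2. Our contribution there is Theorem 1.

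### 5.2 The Effect of Estimation Error

Cortes et al. (2008) bound the effect of weight error by stability. The fourth-order bound of YZL follows the framework of Foster and Syrgkanis (2023), and Lee and Ma (2025) prove product-of-errors bounds for a doubly robust method. These arguments pass through a norm of the weight error. By Theorem 2, a bound through the $L_2$ or $L_4$ error cannot certify the oracle rate over $\mathcal M_\gamma$ for label-blind weights when $\gamma>1$, even if it is of fourth order. The observation in Remark 1 is standard and goes back in spirit to Shimodaira (2000).

For a single target mean, root-$n$ kernel weighting is known when the *regression function* lies in the kernel space (Yu and Szepesvári, 2012; Hirshberg et al., 2019). Adil and Błasiok (2025) give polynomial sample bounds for arbitrary bounded functions. Wang and Shah (2024) and Gu (2026) debias propensity weighting by using the outcomes. Theorem 1 assumes nothing about the regression function, and one label-blind weight function serves every loss.

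Two ideas behind our lower bounds have precedents. First, good plug-in estimators often need undersmoothing (Goldstein and Messer, 1992), and Bickel and Ritov (2003) show that minimax function estimation can be incompatible with root-$n$ plug-in estimation of all bounded linear functionals. Derumigny and Schmidt-Hieber (2023) prove general bias–variance lower bounds. Theorem 2 is a sharp trade-off of this kind for excess risk under covariate shift. Second, bias from an inverted sample covariance is familiar in series estimation (Newey and Robins, 2018) and regression adjustment (Lei and Ding, 2021). To our knowledge, the exponent $4/(4+\gamma)$ that it imposes on KuLSIF is new.

## 6 Conclusion

Under Assumptions 1 and 2 with arbitrary labels, label-blind estimators with the usual $L_2$ accuracy cannot beat the worst-case exponent $2/(2+\gamma)$. Optimally tuned KuLSIF reaches exactly $4/(4+\gamma)$, and one-pass weights reach the oracle exponent $1$. Our hard kernels depend on $n$. The exact KuLSIF rate for a fixed classical kernel is not determined here.

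## Appendix

## A Tools

**Proposition 1** (Pinelis, 1994, Theorem 4.1). *There is an absolute $C_0\ge1$ such that, for real martingale differences $d_i$ and $p\ge2$,*
$$\Big\|\sum_i d_i\Big\|_{(p)}\le C_0\Big(\sqrt p\,\Big\|\sum_i\mathbb E_{i-1}d_i^2\Big\|_{(p/2)}^{1/2}+p\,\big\|\max_i|d_i|\big\|_{(p)}\Big).$$

We often bound the last norm by $(\sum_i\mathbb E|d_i|^p)^{1/p}$, and we use $p^{1/p}\le3/2$.

**Proposition 2** (Minsker, 2017, in the form used by Fischer and Steinwart, 2020). *Let $E_i$ be i.i.d. centered self-adjoint Hilbert–Schmidt operators with $\|E_i\|\le B$ and $\mathbb EE_i^2\preceq V$, where $V$ is trace class. Put $b=\log(2e\operatorname{tr}V/\|V\|)$. For $t\ge1$, with probability at least $1-2e^{-t}$,*
$$\Big\|\frac1n\sum_{i=1}^nE_i\Big\|\le C\Big(\frac{tBb}n+\sqrt{\frac{t\|V\|b}n}\Big).$$

**Lemma 1.** *Let $2\le q\le n$ and let $u$ be a random function independent of $S_{s2}$. Suppose $\sup_x\|u(x)\|_{(q)}\le K$ and $\|\langle u-g_0,f\rangle\|_{(q)}\le\varepsilon\|f\|_2$ for all $f\in L_2(P)$. Put $D(F)=P_n[uF]-\mathbb E_{\mathcal D_t}F$. For $|F|\le1$,*
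$$\|D(F)\|_{(q)}\le\varepsilon\|F\|_2+CK\big(\|F\|_2\sqrt{q/n}+q/n\big).$$

*Proof.* Given $u$, the mean of $D(F)$ is $\langle u-g_0,\mathbb E[F|x]\rangle$, which gives the first term. The rest is a sum of $n$ martingale differences $d_i$. By Minkowski's inequality, their total conditional variance has $(q/2)$-norm at most $K^2\|F\|_2^2/n$. By independence,
$$\Big(\sum_i\mathbb E|d_i|^q\Big)^{1/q}\le\frac{2K}n\big(n\|F\|_2^2\big)^{1/q}\le\frac{3K}n\max\{1,\sqrt{n/q}\,\|F\|_2\}.$$
Apply Proposition 1. □

**Lemma 2.** *Add to the hypotheses of Lemma 1 that Assumption 1 holds and $q\ge2d$. With probability at least $1-e^{-q}$, for every function $v$, every minimizer $\hat w$ of $P_n[(u+v)\ell_w]$ satisfies*
$$\mathcal E(\hat w)\le C\frac{\Lambda^2}\kappa\Big(\varepsilon^2+\frac{K^2q}n+(P_n|v|)^2\Big).$$

*Proof.* Lemma 1 gives $\|D(\ell_w-\ell_{w'})\|_{(q)}\le\varepsilon'\Lambda|w-w'|$, where $\varepsilon'=\varepsilon+CK\sqrt{q/n}$. Let $S(r)$ be the supremum of $|D(\ell_w-\ell_{w^\star})|$ over $w\in W$ with $|w-w^\star|\le r$. This set has $2^{-j}r$-nets of size at most $(3\cdot2^j)^d$, starting from $\{w^\star\}$ at $j=0$. Link each net point to a nearest point of the previous net. Since $d/q\le1/2$,
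$$\|S(r)\|_{(q)}\le\sum_{j\ge1}(3\cdot2^j)^{1/2}\,2^{1-j}\varepsilon'\Lambda r\le9\varepsilon'\Lambda r .$$

Put $r_j=2^j\cdot432\varepsilon'\Lambda/\kappa$. By Markov's inequality, $S(r_j)\le\kappa r_j^2/8$ for all $j\ge0$, except with probability $\sum_j(6\cdot2^j)^{-q}\le e^{-q}$. On this event, for every $w$,
$$|D(\ell_w-\ell_{w^\star})|\le\kappa r_0^2/8+\kappa|w-w^\star|^2/2 .$$
Optimality of $\hat w$ and Assumption 1 now give
$$\mathcal E(\hat w)\le\kappa r_0^2/8+\tfrac12\mathcal E(\hat w)+\Lambda\, P_n|v|\sqrt{\mathcal E(\hat w)/\kappa}.$$
Solving this inequality proves the lemma. □

**Lemma 3.** *Under Assumption 2, $\mathcal N(\lambda)\le C_{A,\gamma}\lambda^{-\gamma/2}$.*

*Proof.* Let $s_1\ge s_2\ge\cdots$ be the positive eigenvalues of $\Sigma$. The unit ball of $\mathcal K$ contains a $j$-dimensional $L_2$ ball of radius $\sqrt{s_j}$. Covering it at radius $\sqrt{s_j}/e$ takes at least $e^j$ balls, so $j\le Ae^\gamma s_j^{-\gamma/2}$. Insert this into
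$$\mathcal N(\lambda)=\int_0^\infty\#\{j:s_j>s\}\,\frac{\lambda}{(s+\lambda)^2}\,ds.\qquad\square$$

**Lemma 4.** *Let $|\psi|\le1$. Let $e_1,\dots,e_N$ have disjoint supports and $\|e_j\|_2^2\le\mu$, where $N\mu^{\gamma/2}\le3$. The class*
$$\Big\{a+b\psi+\sum_jc_je_j:\ a^2+b^2+|c|^2\le1\Big\}$$
*has bracketing entropy at most $A_\gamma t^{-\gamma}$ for $t\in(0,1]$, with $A_\gamma$ depending only on $\gamma$.*

*Proof.* Round $a,b$ to multiples of $t/8$, and round each $c_j$ toward zero to a multiple of $\Delta=t/(4\sqrt{N\mu})$. Adding $\pm(t/4+\Delta\sum_j|e_j|)$ gives a bracket of width at most $t$. The choices of $a,b$ contribute entropy $2\log(C/t)$.

Put $r=\gamma/(2-\gamma)$. For any $s>0$, the logarithm of the number of $z\in\mathbb Z^N$ with $|z|^2\le\Delta^{-2}$ is at most
$$s\Delta^{-2}+N\log\sum_{i\in\mathbb Z}e^{-si^2}\le s\Delta^{-2}+C_rNs^{-r}.$$
With $s=(N\Delta^2)^{1/(1+r)}$, this is $C_\gamma N^{1-\gamma/2}\Delta^{-\gamma}=4^\gamma C_\gamma N\mu^{\gamma/2}t^{-\gamma}$. □

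**Lemma 5.** *The loss in Definition 1 is $1$-Lipschitz in each of $w$ and $x$, and $\partial_w^2\ell_w\ge x^2/30$. Hence Assumption 1 holds with $\kappa=1/300$ whenever $Qx^2\ge1/5$.*

*Proof.* The Lipschitz bounds follow from $\operatorname{sig}'\le1/4$. For $y=0$ and $h=\operatorname{sig}(wx)\in[0.377,0.623]$,
$$\partial_w^2\ell_w=2x^2h^2(1-h)(2-3h)\ge x^2/30.$$
The case $y=1$ is symmetric. □

## B Proofs of Theorem 1 and Corollary 1

Set $c_0=(12C_0)^{-2}$. Fix $g\in\mathcal K$ and write $a=\|g-g_0\|_2$. It suffices to prove the bounds with $\rho=\|g\|_{\mathcal K}+a\sqrt{n/q}$. Since $Pg_0=1$, we have $\rho\ge1$.

**The mean.** The recursion reads
$$\theta_i=(I-\alpha\Sigma)\theta_{i-1}+\alpha J^*g_0+\alpha\xi_i,$$
where $\xi_i$ is $k_{X_i'}-\theta_{i-1}(X_i)k_{X_i}$ minus its conditional mean given the past. Define
$$\pi_i(s)=\alpha\sum_{j=0}^{i-1}(1-\alpha s)^j,\qquad T_i=\pi_i(\Sigma)J^*.$$
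On $[0,1]$ we have $0\le s\pi_i(s)\le1$ and $\pi_i(s)\le\alpha i$. Therefore
$$\|JT_i\|\le1,\qquad\|T_iJ\|\le1,\qquad\|T_i\|\le\sqrt{\alpha i}.\tag{1}$$
Since $\mathbb E\theta_i=T_ig_0$, it follows that $\|\mathbb E\theta_i\|_{\mathcal K}\le\rho$.

Also $g_0-J\mathbb E\theta_i=(I-\alpha JJ^*)^ig_0$. As $s(1-\alpha s)^{2i}\le1/(\alpha i)$, its $L_2$ norm is at most $a+\|g\|_{\mathcal K}/\sqrt{\alpha i}$. Averaging gives
$$\|\mathbb E\bar g-g_0\|_2\le a+2\|g\|_{\mathcal K}/\sqrt{\alpha n}\le C\rho\sqrt{q/n}.\tag{2}$$

**Lemma 6.** *Let $t\le n$ and $2\le p\le q$. Suppose $\sup_x\|\theta_i(x)\|_{(q)}\le2\rho$ for all $i<t$. If deterministic $\phi_1,\dots,\phi_t\in\mathcal K$ satisfy $\sum_i\|\phi_i\|_2^2\le\omega^2$ and $\|\phi_i\|_{\mathcal K}\le\sqrt\alpha\,\omega$, then*
$$\Big\|\sum_{i\le t}\langle\xi_i,\phi_i\rangle_{\mathcal K}\Big\|_{(p)}\le12C_0\,\rho\,\omega\sqrt p .$$

*Proof.* Splitting $g_0=g+(g_0-g)$ and using Cauchy–Schwarz,
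$$\sum_iQ\phi_i^2\le\|g\|_{\mathcal K}\omega^2+a\sqrt\alpha\,\omega\sum_i\|\phi_i\|_2\le\rho\omega^2 .$$
The increment $d_i=\langle\xi_i,\phi_i\rangle_{\mathcal K}$ has conditional variance at most $Q\phi_i^2+P[\theta_{i-1}^2\phi_i^2]$. By Minkowski's inequality, the sum of these has $(p/2)$-norm at most $5\rho^2\omega^2$.

Since $X_i$ is independent of $\theta_{i-1}$, we have $\mathbb E|\theta_{i-1}(X_i)\phi_i(X_i)|^p\le(2\rho)^pP|\phi_i|^p$. Using $|\phi_i|^p\le(\sqrt\alpha\,\omega)^{p-2}\phi_i^2$ and $\alpha\le1/p$,
$$\Big(\sum_i\mathbb E|d_i|^p\Big)^{1/p}\le2(\rho^{1/p}+2\rho)\,\omega\,\alpha^{1/2-1/p}\le\frac{9\rho\omega}{\sqrt p}.$$
Proposition 1 applies, and $\sqrt5+9\le12$. □

**Pointwise moments.** We have
$$\theta_t(x)-\mathbb E\theta_t(x)=\sum_{i\le t}\langle\xi_i,\phi_i\rangle_{\mathcal K},\qquad\phi_i=\alpha(I-\alpha\Sigma)^{t-i}k_x .$$
Here $\|\phi_i\|_{\mathcal K}\le\alpha$. Also $\sum_i\|\phi_i\|_2^2\le\alpha$, because $\alpha s\sum_{j<t}(1-\alpha s)^{2j}\le1$. Lemma 6 with $\omega=\sqrt\alpha$ and induction on $t$ give, for all $t\le n$, all $x$ and $2\le p\le q$,
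$$\|\theta_t(x)-\mathbb E\theta_t(x)\|_{(p)}\le\rho\sqrt{p/q},\qquad\|\theta_t(x)\|_{(q)}\le2\rho .\tag{3}$$
Both bounds pass to the average $\bar g$.

**Parts (a) and (b), and Corollary 1.** Summing the recursion,
$$\bar g-\mathbb E\bar g=\frac1n\sum_{i=1}^n\pi_{n-i+1}(\Sigma)\xi_i .\tag{4}$$
Thus $\langle\bar g-\mathbb E\bar g,f\rangle=\sum_i\langle\xi_i,\phi_i\rangle_{\mathcal K}$ with $\phi_i=T_{n-i+1}f/n$. By (1), Lemma 6 applies with $\omega=\|f\|_2/\sqrt n$ and $p=q$. Together with (2), this proves (a). Lemma 1 with $u=\bar g$ and $K=2\rho$ gives (b). Lemma 2 with $v=0$ gives Corollary 1.

**Part (c).** Take $g=g_0$. By (3), $\mathbb E[\xi_i\otimes\xi_i]\preceq5R^2\Sigma$. The terms of (4) are uncorrelated, so
$$\mathbb E\|\bar g-\mathbb E\bar g\|_2^2\le\frac{5R^2}n\sum_j\min\{1,\alpha ns_j\}^2\le\frac{10R^2}n\,\mathcal N(q/n).$$
Combine this with (2) and Lemma 3. □

**Remark 5** (nonnegative weights). Suppose $\|g_0\|_{\mathcal K}\le R$, $g_0\ge\eta>0$, Assumption 1 holds and $n$ is large. Take $q=\max\{2d,(eR/\eta)^2\log n\}$. The negative part of $\bar g$ satisfies
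$$\bar g_-\le|\mathbb E\bar g-g_0|+(|\bar g-\mathbb E\bar g|-\eta)_+ .$$
By (2), and by (3) with $p=\log n$, we get $\mathbb E P_n\bar g_-\le CR\sqrt{q/n}+1/n$. Lemma 2 with $v=\bar g_-$ shows that the weights $\max\{\bar g,0\}$ give excess risk $O(\log n/n)$ in probability.

## C Proof of Theorem 2

**Construction.** Let $N=\lfloor\mu^{-\gamma/2}\rfloor$, so $N\mu\le1$. Let $P$ be uniform on $2N$ distinct points $x_{j,s}\in[\frac12-n^{-2},\frac12]$, indexed by $j\le N$ and $s=\pm1$. Define
$$e_j(x_{j',s})=s\sqrt{N\mu}\,\mathbf 1\{j=j'\},\qquad k(x,x')=\tfrac12\Big(1+\sum_je_j(x)e_j(x')\Big).$$
For $\sigma\in\{\pm1\}^N$ put
$$f_\sigma(x_{j,s})=\sigma_js,\qquad g_0=1+\sqrt\mu\,f_\sigma,\qquad y=\tfrac12(1+f_\sigma(x)).$$
Then $g_0=1+N^{-1/2}\sum_j\sigma_je_j$ has $\mathcal K$-norm $2$. By Lemmas 4 and 5, every such instance lies in $\mathcal M_\gamma$. Draw $\sigma$ uniformly.

**An accurate estimate is nearly uncorrelated with the labels.** Let $\mathcal I$ collect the source inputs $X_i$, the target sample and the estimator's randomness. The likelihood factorizes over $j$, so the $\sigma_j$ are independent given $\mathcal I$. Call their conditional means $m_j$. By Pinsker's inequality and the standard bound on mutual information,
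$$\mathbb E\sum_jm_j^2\le2I(\sigma;\mathcal I)\le2n\max_\sigma\mathrm{KL}(Q_\sigma\|P)\le2n\mu .$$

Put $t_j=(\hat g(x_{j,1})-\hat g(x_{j,-1}))/2$ and $Z=P[\hat gf_\sigma]=N^{-1}\sum_j\sigma_jt_j$. Since $N^{-1}\sum_jt_j^2\le\|\hat g-1\|_2^2$,
$$\mathbb E[Z^2\mid\mathcal I]\le\|\hat g-1\|_2^2\,\frac{1+\sum_jm_j^2}N .$$
By Markov's inequality, with probability at least $0.9$,
$$Z^2\le30\|\hat g-1\|_2^2\,n\mu/N.\tag{5}$$

Let $\varepsilon^2=10^{-5}\mu^{-\gamma/2}/n$. The range of $\mu$ gives $\mu\le\varepsilon^2\le10^{-5}$. Suppose that (5) holds and $\|\hat g-g_0\|_2<\varepsilon$. Then $\|\hat g-1\|_2\le2\varepsilon$, and $N\ge\mu^{-\gamma/2}/2$ gives $|Z|\le\sqrt\mu/20$.

**The second step.** Condition on such a pair $(\sigma,\mathcal I)$, for which $\|\hat g\|_2\le1.01$. By Chebyshev's inequality, with probability at least $0.97$, the $P_n$-means of $\hat g$, $|\hat g|$ and $\hat gf_\sigma$ are all within $11/\sqrt n\le\sqrt\mu/20$ of their $P$-means. Then
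$$P_n\hat g\ge0.9,\qquad P_n|\hat g|\le2,\qquad|P_n[\hat gf_\sigma]|\le\sqrt\mu/10 .$$

Write $t(w)=\operatorname{sig}(w/2)-\frac12$. By Lemma 5, $\ell_w$ differs from $t(w)^2-t(w)f_\sigma+\frac14$ by at most $n^{-2}$. Comparing $\hat w$ with $w=0$ gives
$$0.9\,t(\hat w)^2\le|t(\hat w)|\sqrt\mu/10+2n^{-2},$$
so $|t(\hat w)|\le\sqrt\mu/5$. Since $Qf_\sigma=\sqrt\mu$ and the value $t(w)=\sqrt\mu/2$ is feasible,
$$\mathcal E(\hat w)\ge\big(t(\hat w)-\sqrt\mu/2\big)^2-2n^{-2}\ge\mu/12 .$$
The claimed alternative thus holds with probability at least $0.87$ on average over $\sigma$, and hence for some $\sigma$. □

## D Proof of Theorem 3

Here constants may depend on the parameters listed in the theorem. Note that $R\ge1$, that $n\lambda=n^{\gamma/(4+\gamma)}\to\infty$, and that Lemma 3 gives
$$\mathcal N(\lambda)/(\lambda n^2)\le C\lambda.\tag{6}$$

**Decomposition.** Let $g_\lambda=\Sigma_\lambda^{-1}\Sigma g_0$. By spectral calculus,
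$$\|g_\lambda\|_{\mathcal K}\le R,\qquad\|g_\lambda-g_0\|_{\mathcal K}\le R,\qquad\|g_\lambda-g_0\|_2\le R\sqrt\lambda .$$
The vectors $\zeta_i=k_{X_i'}-g_\lambda(X_i)k_{X_i}-\lambda g_\lambda$ are i.i.d. and centered. Let $\bar\zeta$ be their average and $\hat\Sigma=\frac1n\sum_ik_{X_i}\otimes k_{X_i}$. Then $\hat g_\lambda=g_\lambda+(\hat\Sigma+\lambda)^{-1}\bar\zeta$. Write
$$\hat g_\lambda=u+v,\qquad u=g_\lambda+\Sigma_\lambda^{-1}\bar\zeta .$$

**The linear part.** For $\phi\in\mathcal K$, the variable $\langle\zeta_i,\phi\rangle_{\mathcal K}$ has variance at most $2R^2\|\phi\|_2^2$ and absolute value at most $4R\|\phi\|_{\mathcal K}$. Proposition 1 gives
$$\|\langle\bar\zeta,\phi\rangle_{\mathcal K}\|_{(q)}\le C\big(\|\phi\|_2\sqrt{q/n}+\|\phi\|_{\mathcal K}\,q/n\big).$$
Take $q=n\lambda$, which exceeds $2d$ for large $n$. We make two choices of $\phi$.

- For $\phi=\Sigma_\lambda^{-1}J^*f$, we have $\|\phi\|_2\le\|f\|_2$ and $\|\phi\|_{\mathcal K}\le\|f\|_2/\sqrt\lambda$. Hence $\|\langle u-g_0,f\rangle\|_{(q)}\le C\sqrt\lambda\,\|f\|_2$.
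- For $\phi=\Sigma_\lambda^{-1}k_x$, we have $\|\phi\|_{\mathcal K}\le1/\lambda$ and $\|\phi\|_2^2\le\nu(x):=\langle k_x,\Sigma_\lambda^{-1}k_x\rangle_{\mathcal K}\le1/\lambda$. Hence $\sup_x\|u(x)\|_{(q)}\le C$.

For the second choice, the fourth moment formula for an i.i.d. sum also gives
$$\mathbb E(u(x)-g_\lambda(x))^4\le C\Big(\frac{\nu(x)^2}{n^2}+\frac{\nu(x)}{\lambda^2n^3}\Big)\le\frac{C\nu(x)}{\lambda n^2}.$$
We have $P\nu=\mathcal N(\lambda)$ and $\|g_\lambda-g_0\|_4^4\le R^4\lambda$. So (6) yields $\mathbb E\|u-g_0\|_4^4\le C\lambda$.

**The remainder.** Put
$$E_i=\Sigma_\lambda^{-1/2}(k_{X_i}\otimes k_{X_i}-\Sigma)\Sigma_\lambda^{-1/2},\qquad\chi_i=\Sigma_\lambda^{-1/2}\zeta_i,$$
with averages $\bar E,\bar\chi$. Then $\Sigma_\lambda^{1/2}v=-(I+\bar E)^{-1}\bar E\bar\chi$. Moreover,
$$\|E_i\|\le\lambda^{-1},\qquad\mathbb EE_i^2\preceq\lambda^{-1}\Sigma\Sigma_\lambda^{-1},\qquad s^2:=\mathbb E\|\chi_i\|_{\mathcal K}^2\le2R^2\mathcal N(\lambda).$$
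Because $\|\Sigma\|\ge\|g_0\|_2^2/R^2\ge R^{-2}$, Proposition 2 applies with $b=O(\log n)$. Hence $\|\bar E\|\le\frac12$ with probability tending to one, uniformly over instances.

Expand $n^2\bar E\bar\chi=\sum_{i,j}E_i\chi_j$. In the second moment of the off-diagonal sum, every term with an unrepeated index vanishes. That moment is therefore at most $2n^2\,\mathbb E\|E_1\chi_2\|_{\mathcal K}^2\le2n^2s^2/\lambda$.

For the diagonal sum and any unit vector $\phi$,
$$\langle\phi,\mathbb E[E_1\chi_1]\rangle_{\mathcal K}\le(\mathbb E\|E_1\phi\|_{\mathcal K}^2)^{1/2}s\le s/\sqrt\lambda .$$
So the diagonal sum has squared mean at most $n^2s^2/\lambda$, and its variance is at most $ns^2/\lambda^2$. Altogether, by (6),
$$\mathbb E\|\bar E\bar\chi\|_{\mathcal K}^2\le8s^2/(\lambda n^2)\le C\lambda .$$
Thus, for large $n$, with probability at least $1-\delta/4$,
$$\|v\|_2^2+\lambda\|v\|_{\mathcal K}^2\le C\lambda .$$

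**Conclusion.** On this event, $\|v\|_4^4\le\|v\|_{\mathcal K}^2\|v\|_2^2\le C\lambda$. Markov's inequality gives $P_n|v|\le C\sqrt\lambda$ and $\|u-g_0\|_4^4\le C\lambda$, each with additional failure probability $\delta/4$. Finally, Lemma 2 with $\varepsilon=C\sqrt\lambda$ and $q/n=\lambda$ gives $\mathcal E(\hat w)\le C\lambda$, with failure probability $e^{-q}\le\delta/4$. □

## E Proof of Theorem 4

**Construction.** Put
$$N=\lceil n^{2\gamma/(4+\gamma)}\rceil,\qquad\mu=\sqrt N/n,\qquad m=N\mu .$$
Then $\mu\ge n^{-4/(4+\gamma)}$, $n\mu=\sqrt N\to\infty$, $m\to0$ and $N\mu^{\gamma/2}\le3$.

The law $P$ gives mass $(1-m)/2$ to each of $\pm\frac12$. It gives mass $\mu/2$ to each of $2N$ distinct points $x_{j,s}\in(0,1/n]$, where $j\le N$ and $s=\pm1$. Define
$$\psi(\pm\tfrac12)=\pm\sqrt\mu,\quad\psi(x_{j,s})=N^{-1/2},\qquad e_j(\pm\tfrac12)=0,\quad e_j(x_{j',s})=s\mathbf 1\{j=j'\}.$$
With $\Phi=(1,\psi,e_1,\dots,e_N)$, let
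$$k(x,x')=\tfrac13\Phi(x)^\top\Phi(x'),\qquad g_0=1+P\psi-\psi+\tfrac12e_1,\qquad y\equiv1 .$$
The features are linearly independent, so $\|\theta^\top\Phi\|_{\mathcal K}^2=3|\theta|^2$. Direct computation gives $Pg_0=1$ and
$$P\psi=\sqrt N\mu,\quad P\psi^2=(2-m)\mu,\quad Q\psi-P\psi=-2(1-m)\mu,\quad Qe_j=\tfrac\mu2\mathbf 1\{j=1\}.$$
In particular $\|g_0\|_{\mathcal K}^2\to27/4<9$. By Lemmas 4 and 5, the instance lies in $\mathcal M_\gamma$ for large $n$.

**Sample estimates.** Let $p_j=\hat Pe_j^2$, $u_j=\hat Pe_j$ and $z_j=\hat Qe_j$. Since $n\mu\gg\log N$, Bernstein's inequality and a union bound give
$$\max_j\big(|p_j-\mu|+|u_j|+|z_j-Qe_j|\big)=o_p(\mu).\tag{7}$$
Hence $\hat P\psi^2=2\mu+o_p(\mu)$. By Chebyshev's inequality, $\hat P\psi-P\psi$ and $\hat Q\psi-Q\psi$ are $O_p(\sqrt{\mu/n})=o_p(\mu)$. Next,
$$\sum_ju_j^2=\frac{N\mu}n(1+o_p(1)),\qquad\sum_jz_j^2=O_p\Big(\frac{N\mu}n\Big),\qquad\sum_ju_jz_j=o_p\Big(\frac{N\mu}n\Big).\tag{8}$$
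These three claims are justified as follows.

- Expand $\sum_ju_j^2$ over pairs of observations. The diagonal equals $\sum_jp_j/n$, and the rest is centered with variance at most $2N\mu^2/n^2$.
- We have $\mathbb E\sum_jz_j^2\le\mu^2/4+2N\mu/n$ and $\mu^2\le N\mu/n$.
- Given $S_t$, the sum $\sum_ju_jz_j$ is centered with variance $(\mu/n)\sum_jz_j^2$.

By (7), the estimates (8) also hold with $j=1$ omitted.

Put $\tau=3\lambda$ and $r=\tau/\mu$. All $o_p$ and $O_p$ terms below are uniform in $\tau>0$, because they derive from the estimates above, which do not involve $\tau$. By (7), $p_j+\tau=(\mu+\tau)(1+o_p(1))$. With (8), Cauchy–Schwarz and $N/n=\sqrt N\mu$, this gives
$$U:=\sum_j\frac{u_j^2}{p_j+\tau}=\sqrt N\mu\Big(\frac1{1+r}+o_p(1)\Big),\qquad V:=\sum_j\frac{u_jz_j}{p_j+\tau}=o_p(\sqrt N\mu).$$

**Solving KuLSIF.** Write $\hat g_\lambda=a+b\psi+\sum_jc_je_j$. The normal equations give
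$$c_j=\frac{z_j-u_j(a+b/\sqrt N)}{p_j+\tau}.\tag{9}$$
Eliminating the $c_j$ leaves
$$\begin{pmatrix}1-U+\tau&\hat P\psi-U/\sqrt N\\ \hat P\psi-U/\sqrt N&\hat P\psi^2-U/N+\tau\end{pmatrix}\begin{pmatrix}a\\b\end{pmatrix}=\begin{pmatrix}1-V\\ \hat Q\psi-V/\sqrt N\end{pmatrix}.$$
Each of $U,V,\hat P\psi,\hat Q\psi$ is $O_p(\sqrt N\mu)$, so a product of two of them is $O_p(m\mu)=o_p(\mu)$. The determinant is therefore $\Delta=(1+\tau)(2\mu+\tau)(1+o_p(1))$. Cramer's rule gives $a\Delta=(2\mu+\tau)(1+o_p(1))$ and
$$\begin{aligned}b\Delta&=\hat Q\psi-\hat P\psi+\frac{U-V}{\sqrt N}-U\hat Q\psi+V\hat P\psi+\tau\Big(\hat Q\psi-\frac V{\sqrt N}\Big)\\&=-2\mu+\frac\mu{1+r}+o_p(\mu+\tau).\end{aligned}$$
Consequently
$$a=\frac{1+o_p(1)}{1+\tau},\qquad\beta:=\frac ba=-\frac{1+2r}{(1+r)(2+r)}+o_p(1).\tag{10}$$
The last fraction lies in $[0,2/3]$ for every $r\ge0$. The corresponding coefficient ratio of $g_0$ tends to $-1$, so no value of $\lambda$ recovers it.

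By (7), (9) and (10), uniformly in $j$,
$$\frac{c_j}a=\frac{\mu(1+\tau)}{2(\mu+\tau)}\mathbf 1\{j=1\}+o_p(1).$$
Since $\mu(1+\tau)\le\mu+\tau$, the function $\hat g_\lambda/a$ lies between $\frac12-o_p(1)$ and $\frac32+o_p(1)$. This proves positivity.

**Excess risk.** Let $\varphi(u)=(1-\operatorname{sig}u)^2$, so $\varphi'(0)=-\frac14$ and $\varphi''(0)=\frac18$. The target risk and the empirical objective divided by $a$ both have the form
$$G(w)=W_+\varphi(w/2)+W_-\varphi(-w/2)+G_0(w).$$
Here $G_0$ comes from the points in $(0,1/n]$. It is convex, with first and second derivatives $O(1/n)$. In both cases $W_\pm=\frac12+o_p(1)$, and the differences are as follows.

- For the target risk, $W_+-W_-=-(1-m)\sqrt\mu$.
- For the empirical objective, $W_\pm=P_n\{x=\pm\frac12\}(1\pm\beta\sqrt\mu)$. Since $n^{-1/2}=o(\sqrt\mu)$, we get $W_+-W_-=\beta\sqrt\mu+o_p(\sqrt\mu)$. This also holds with $\hat P$ in place of $P_n$.

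By Lemma 5, $G$ is uniformly strongly convex. Also $G'(0)=-(W_+-W_-)/8+O(1/n)$, and $G''=1/32+o_p(1)$ on any shrinking neighborhood of $0$. Its minimizer is therefore $4(W_+-W_-)+o_p(\sqrt\mu)$. Hence $\hat w-w^\star=4(1+\beta)\sqrt\mu+o_p(\sqrt\mu)$, and (10) gives
$$\mathcal E(\hat w)=\big(\tfrac1{64}+o_p(1)\big)(\hat w-w^\star)^2\ge\big(\tfrac1{36}-o_p(1)\big)\mu .$$

**Ratio error.** Averaging over the two points of each pair $x_{j,\pm1}$ gives
$$\|\hat g_\lambda-g_0\|_4^4\ge\mu\Big((c_1-\tfrac12)^4+\sum_{j\ge2}c_j^4\Big).$$
If $\tau\ge\mu$, then $c_1\le\frac14+o_p(1)$, and the bracket is at least $1/256-o_p(1)$.

If $\tau\le\mu$, then $a+b/\sqrt N=1+o_p(1)$. By (8) and (9),
$$\sum_{j\ge2}c_j^2\ge(1-o_p(1))\frac{N\mu/n}{4\mu^2}=(1-o_p(1))\frac{\sqrt N}4 .$$
By Cauchy–Schwarz the bracket is then at least $1/16-o_p(1)$. Both claims follow from $\mu\ge n^{-4/(4+\gamma)}$. □
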